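# Uniform Network Approximation of Dynamical Systems: A Criterion for Quasi-Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which nonlinear dynamical systems can be approximated, uniformly in their inputs, by small tensor product (one-hidden-layer) networks with unrestricted continuous activations and unrestricted coefficients. Suppose that $N$ neurons approximate a bounded Lipschitz map on a compact symmetric convex set. We show that, on a slightly smaller set and with additional error $\epsilon$, they can be replaced by cosine neurons whose number, frequencies and coefficient sum are quasi-polynomial in $N/\epsilon$. For systems that are Lipschitz in a weighted norm whose weight decays at least like a power, this yields a necessary and sufficient condition for networks of quasi-polynomial size to exist on every set of uniformly bounded, uniformly Lipschitz inputs.

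## I. Introduction

This paper concerns the number of neurons needed to approximate the input-output map $G$ of a nonlinear, possibly time-varying, dynamical system uniformly over a compact set of inputs. Dingankar and Sandberg [1] (see also [2]) showed that continuity of $G$ in a weighted norm is equivalent to the existence of arbitrarily accurate approximations

$$Mx=\sum_{j=1}^{N}u_j[y_j(x)]\,v_j. \tag{1}$$

Here the $y_j$ are bounded linear functionals, the $u_j$ are continuous real functions, and the $v_j$ lie in the Banach space of outputs. Their theorem does not bound $N$.

One source of bounds is well understood. If $G$ is close to a sum

$$\sum_j\cos[y_j(x)+b_j]\,v_j \tag{2}$$

with $\sum_j\|v_j\|$ moderate, then one can shorten the sum by random sampling, as in Barron's theorem [3] and its extension to operators [4]. Can small networks exist for any other reason? The $u_j$ in (1) may be tailored to $G$, and the terms may be enormous and nearly cancel.

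Our principal result, Theorem 2, says that for Lipschitz maps on compact symmetric convex sets there is no other reason, up to quasi-polynomial factors and a slight reduction of the input set. Its bounds are independent of the dimensions of the input and output spaces. It leads to Theorem 1, a criterion for approximability at quasi-polynomial size when the weight decays at least like a power. For scalar outputs the criterion is again a continuity condition: the mean output must depend continuously, with a specified modulus, on the characteristic functional of a random input.

Earlier lower bounds are of two kinds. Some hold for the worst member of a smoothness class [5], [6], [7]. Others concern particular targets in mean square, with restricted coefficients [8] or unrestricted ones [9], [10]. Vardi and Shamir [11] remove large coefficients from ReLU networks, in mean square and at the price of additional layers. Lanthaler and Stuart [7] raise the problem of characterizing the operators that networks approximate efficiently. Theorem 1 answers it for the networks (1) in the setting just described, with "efficiently" meaning quasi-polynomially.

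The main step, Theorem 3, is a uniform-norm counterpart of the Kronecker-type fact that a function whose translates span a finite-dimensional space is an exponential polynomial [12]. Its proof borrows tools from harmonic analysis, circuit complexity, learning theory and numerical linear algebra, which are credited where they are used.

## II. Preliminaries

We adopt the setting of [1]. Let $D=\mathbb R_+^m$, and let $w:D\to(0,1]$ be continuous and tend to $0$ at infinity. The space $X_w$ consists of the continuous $x:D\to\mathbb R^n$ with $\|x\|_w=\sup_\alpha w(\alpha)\|x(\alpha)\|<\infty$. Let $B$ be the set of inputs that are bounded by $1$ and have Lipschitz constant at most $1$. It is compact in $X_w$ [1]. Outputs lie in an arbitrary real Banach space $E$.

A *network of size $N$* is a map (1), with no restriction on the continuous $u_j$ or on the norms of the $y_j$ and $v_j$. (In [1] the $y_j$ may be replaced by nearby nonlinear functionals. We keep them linear, so that size is meaningful.) A *cosine network* is a finite sum (2). Its *mass* is $\sum_j\|v_j\|$, and its *bandwidth* on a set $S$ is $\max_j|y_j|_S$, where $|y|_S=\sup_{x\in S}|y(x)|$. The same terms apply to *trigonometric sums* $\sum_jc_je^{\mathrm iy_j(x)}$. A *quasi-polynomial* is a function $Q(\epsilon)=\exp[C(\log(3/\epsilon))^C]$ on $(0,1)$, with $C\ge1$.

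A *body* $K\subset\mathbb R^d$ is the closed unit ball of a norm. When a body is given, $\|\cdot\|$ denotes that norm and its dual. Every finite-dimensional normed space has an *Auerbach basis*, whose vectors and coordinate functionals all have norm $1$.

The first lemma is Maurey's sampling argument (see [3]).

**Lemma 1.** *Let $M$ be a cosine network on a body in $\mathbb R^d$ whose $v_j$ span a space of dimension $\ell$. Suppose that $d$, $\ell$, the mass and the bandwidth are at most $Q$, and let $0<\epsilon<1$. Then $M$ is uniformly within $\epsilon$ of a cosine network of size $O((Q/\epsilon)^6)$ and no greater mass, which uses only functionals occurring in $M$.*

*Proof:* Let $V$ be the mass. Draw $s$ terms independently with probabilities $\|v_j\|/V$, and rescale their vectors to norm $V/s$. Take an $\epsilon/(4Q^2)$-net with at most $(9Q^2/\epsilon)^d$ points. By Hoeffding's inequality, a given Auerbach coordinate at a given net point is in error by more than $\epsilon/(2\ell)$ with probability at most $2\exp(-s\epsilon^2/(8Q^4))$. Both networks are $Q^2$-Lipschitz, so a union bound finishes the proof. ∎

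**Lemma 2.** *Suppose that $w(\alpha)=O(|\alpha|^{-c})$ for some $c>0$. For $0<\epsilon<1$ there is a bounded linear $\Pi:X_w\to X_w$, with range in $\bigcup_{a>0}aB$ and rank at most $(3/\epsilon)^C$, such that $\Pi B\subset B$ and $\|x-\Pi x\|_w\le\epsilon$ on $B$. Here $C$ depends only on $m,n,w$.*

*Proof:* Choose $p\ge1$, polynomial in $1/\epsilon$, with $w\le\epsilon/2$ outside $[0,p]^m$. Restrict $x$ to this cube, extend it by reflections to a periodic function, and convolve with the product Fejér kernel of order $k$. Neither the bound nor the Lipschitz constant increases. The error is $O(p/\sqrt k)$ on the cube and at most $2$ elsewhere. Take $k$ of order $(p/\epsilon)^2$. ∎

## III. Characterization of Input-Output Maps with Small Networks

### A. The approximation theorem

For Borel probability measures $\pi,\pi'$ on $aB$, put

$$\Delta(\pi,\pi')=\sup_{y\in X_w^*}\frac{\left|\int e^{\mathrm iy(x)}\,d(\pi-\pi')(x)\right|}{1+|y|_B}.$$

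**Theorem 1.** *Suppose that $w(\alpha)=O(|\alpha|^{-c})$ for some $c>0$. Let $G:\bigcup_{a>0}aB\to E$ be Lipschitz with respect to $\|\cdot\|_w$ on each $aB$. Read each of the following conditions as preceded by "for every $a>0$ there is a quasi-polynomial $Q$ such that, for all $\epsilon\in(0,1)$." Then Conditions 1–3 are equivalent, and when $E=\mathbb R$ they are equivalent to Condition 4.*

1. *Some network of size at most $Q(\epsilon)$ is within $\epsilon$ of $G$ on $aB$.*

2. *Some cosine network whose size, mass and bandwidth on $B$ are at most $Q(\epsilon)$ is within $\epsilon$ of $G$ on $aB$.*

3. *There is a subspace $F\subset E$ of dimension at most $Q(\epsilon)$ such that*
$$\sum_k\lambda_k(Gx_k)\le\epsilon+Q(\epsilon)\sup_{y,v}\Big|\sum_ke^{\mathrm iy(x_k)}\lambda_k(v)\Big|$$
*for all finite families $x_k\in aB$, $\lambda_k\in E^*$ with $\sum_k\|\lambda_k\|\le1$. The supremum is over $y\in X_w^*$ with $|y|_B\le Q(\epsilon)$ and $v$ in the unit ball of $F$.*

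4. *$\left|\int G\,d\pi-\int G\,d\pi'\right|\le\epsilon+Q(\epsilon)\Delta(\pi,\pi')$ for all probability measures $\pi,\pi'$ on $aB$.*

*Proof:* **(1) ⇒ (2).** This rests on the following result, proved in Sections III.B and III.C.

**Theorem 2.** *Let $S$ be a compact symmetric convex subset of a normed space. Let $G:S\to E$ satisfy $\|Gx\|\le1$, and $\|Gx-Gx'\|\le t$ whenever $x-x'\in tS$, $t\ge0$. Suppose that a network of size $N$ is within $\eta$ of $G$ on $S$, and let $\epsilon,\theta\in(0,1)$. Then some cosine network is within $\eta+\epsilon$ of $G$ on $(1-\theta)S$ and has size, mass and bandwidth on $S$ at most*
$$\exp\!\big[C\big(\theta^{-1}+\log(N/\epsilon)\big)^{66}\big],$$
*where $C$ is an absolute constant.*

To obtain Condition 2, apply this to a constant multiple of $G$, with $S=2aB$ and $\theta=1/2$.

**(2) ⇒ (1), (3), (4).** Condition 1 is immediate. For the others, replace $G$ by the cosine network and estimate term by term, with $F$ the span of the $v_j$.

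**(3) ⇒ (2).** This is a duality argument of the kind used to characterize Fourier–Stieltjes transforms [13]. Take $\Pi$ from Lemma 2, let $K$ be the intersection of its range with $aB$, and let $x_1,\dots,x_s$ be a net in $K$. The cosine networks with $v_j\in F$, and with mass and bandwidth on $B$ at most $Q(\epsilon)$, form a convex set. By Condition 3 and the Hahn–Banach theorem in $\ell_\infty^s(E)$, one of them is within $2\epsilon$ of $G$ on the net.

These networks have a common Lipschitz constant on $K$, so for a fine enough net the error on $K$ is at most $3\epsilon$. Apply Lemma 1 and compose with $\Pi$. The error on $aB$ is $O(\epsilon)$, and $|y\circ\Pi|_B\le|y|_B$.

**(4) ⇒ (3).** Let $Q_1$ be the coefficient of $\Delta$ in Condition 4 at accuracy $\epsilon/2$, and let $Q\ge4Q_1/\epsilon+|G0|$. Let $s$ be the supremum in Condition 3 with $F=\mathbb R$. Add point masses at $0$ to the positive and negative parts of $\sum_k\lambda_k\delta_{x_k}$ to make probability measures $\pi,\pi'$. Since $|\sum_k\lambda_k|\le s$, we have $\Delta(\pi,\pi')\le2s+2/Q$. Hence
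$$\sum_k\lambda_kGx_k\le\epsilon/2+Q_1(2s+2/Q)+|G0|s\le\epsilon+Qs.\qquad∎$$

### B. Networks and finite order

For a complex measure $\mu$ on $\mathbb R^d$, write $(\mu f)(x)=\int f(x+h)\,d\mu(h)$. We say that $f$ has *order $(r,\delta)$* on a body $K$ if the following holds. Given $s\in[0,1]$ and measures $\mu_0,\dots,\mu_r$ on $sK$ of total variation at most $1$, there are scalars $c_j$ with
$$\max_j|c_j|=1,\qquad\Big|\sum_jc_j\mu_jf\Big|\le\delta\ \text{ on }(1-s)K.$$

**Theorem 3.** *Let $L$ be an integer exceeding an absolute constant, let $1\le r<2^L$, and let $K$ be a body in $\mathbb R^d$ with $d\le2^L$. Suppose that $f:K\to\mathbb C$ is bounded by $1$, is $2^L$-Lipschitz, and has order $(r,2^{-L^{25}})$. Then on $(1-1/L)K$ the function $f$ is within $2^{-L}$ of a trigonometric sum with mass at most $2^{L^{66}}$ and bandwidth on $K$ at most $2^{8L}$.*

A smoothed network meets these hypotheses, however much cancellation it contains.

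**Lemma 3.** *Let $M$ be a scalar network of size $N$ on $\mathbb R^d$ with $|M|\le1$ on $(1+\gamma)K$, where $0<\gamma<1$. Let $p\ge2N$, and let $\kappa$ be the law of a sum of $p$ independent vectors uniform on $(\gamma/p)K$. Put $A=pd/\gamma$ and $r=3N^2p\lceil(16A)^2\rceil$. Then on $K$ the function $\kappa M$ is bounded by $1$, is $A$-Lipschitz, and has order $(r,(r+1)8^{-p})$.*

*Proof of the Lemma:* For $\|h\|\le1$ and small $t>0$, the intersection of $\rho K$ and $\rho K+th$ contains a translate of $(\rho-t/2)K$. So the derivative along $h$ of the uniform law on $\rho K$ has total variation at most $d/\rho$. It follows that $\kappa M$ is a network with the same $y_j$ and with $C^p$ activations, and that its derivatives of order $k\le p$ along vectors of $K$ are bounded by $A^k$ on $K$. We may assume all $y_j\ne0$, since a constant term can be written with any functional.

Given $s$ and $\mu_0,\dots,\mu_r$, put $K'=(1-s)K$ and $g=\sum_ic_i\mu_i\kappa M$. This is again a network, with complex activations $\tilde u_j$ depending linearly on the $c_i$. Choose $e_j\in K'$ maximizing $y_j$. Let $1/\tau=\lceil(16A)^2\rceil$, and let $\Gamma$ consist of the points $te_j$ with $1\le j\le N$ and $t\in\tau\mathbb Z\cap[-1,1]$.

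Require every $\tilde u_j$ to vanish on $y_j(\Gamma)$ together with its derivatives of order less than $p$. These are at most $r$ linear conditions, so they have a solution with $\max|c_i|=1$. By Taylor's theorem, on the segments $[-e_j,e_j]$ every derivative of $g$ of order at most $N$ along vectors of $K$ is bounded by
$$(r+1)A^p\tau^{p/2}\le\xi:=(r+1)16^{-p}.$$

We claim that $|\partial_{h_1}\cdots\partial_{h_k}g|\le3^{N-k}\xi$ on $K'$ whenever $h_i\in K$ and $y_i(h_i)=0$ for $i\le k$. For $k=N$ this derivative vanishes. For $k<N$ and $x\in K'$, choose $x'\in[-e_{k+1},e_{k+1}]$ with $y_{k+1}(x')=y_{k+1}(x)$. Since $\|x-x'\|\le2$, integration from $x'$ to $x$ and downward induction give the bound $\xi+2\cdot3^{N-k-1}\xi\le3^{N-k}\xi$. The case $k=0$ proves the lemma, because $3^N\le2^p$. ∎

*Proof of Theorem 2:* We may assume $\eta\le1$. Write the given network as $\tilde M\circ Y$, where $Y=(y_1,\dots,y_N)$. Put $\gamma=\min(\epsilon,\theta)/4$ and $K=Y(S)/(1+\gamma)$. Unless $K=\{0\}$, which is a trivial case, $K$ is a body in its span, of dimension $d\le N$. On $(1+\gamma)K$ we have $\|\tilde M\|\le2$.

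Let $L_1$ be the least integer exceeding $1/\theta$, $\log_2(2N/\gamma)$ and a large absolute constant. Put $p=2^{L_1}$ and $L=8L_1$, and take $\kappa$ from Lemma 3. Each point of its support is $Yx'$ for some $x'\in\gamma S/(1+\gamma)$. Therefore
$$\|(\kappa\tilde M)(Yx)-Gx\|\le\eta+\gamma,\qquad x\in S/(1+\gamma).$$

Expand $\tilde M/2$ in an Auerbach basis of the span of the $v_j$. Lemma 3 applies to each coordinate, with $A\le2^{2L_1}$, $r<2^L$ and $(r+1)8^{-p}\le2^{-L^{25}}$. Apply Theorem 3 to each smoothed coordinate and take real parts. This gives a cosine network of mass at most $2N2^{L^{66}}$ and bandwidth at most $2^{8L}$ on $K$. It is within $2N2^{-L}\le\epsilon/4$ of $\kappa\tilde M$ on $(1-1/L)K$, and this set contains $Y((1-\theta)S)$. Apply Lemma 1 there with accuracy $\epsilon/2$, and compose with $Y$. ∎

### C. Proof of Theorem 3

We split $f$ into at most $r$ pieces, each with its frequencies near one point. The pieces are easy to approximate on small balls, and a matrix product then covers the whole set.

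Implied constants are absolute, and $L$ is large enough to absorb them. Put $\delta=2^{-L^{25}}$. Fix a function $\varphi$ of Gevrey class $4/3$, supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\varphi(t-k)=1$. The Fourier transforms of $\varphi(t)$ and $t\varphi(t)$ are $O(\exp(-c|s|^{3/4}))$.

**Step 1: Limiting the spectrum.** Squaring $|\hat\varphi|$ and rescaling gives a probability density with the same type of decay, whose Fourier transform is supported in $[-1,1]$. Let $t_1,\dots,t_d$ be independent with this density, and let $\mu_0$ be the law of $2^{-5L}\sum t_ie_i$, where $(e_i)$ is an Auerbach basis. Its mass outside $2^{-3L}K$ is at most $\exp(-2^{L/2})$.

Extend $f$ by zero and put $K_1=(1-2^{-3L})K$. On $K_1$ the function $\mu_0f$ is within $2^{-L-1}$ of $f$. Truncating $\mu_0$ to $2^{-3L}K$ shows that it has order $(r,2\delta)$ there.

We replace $f,K$ by $\mu_0f,K_1$. Thus $|f|\le1$ on $\mathbb R^d$, the spectrum of $f$ lies in the ball of radius $\Lambda=2^{6L}$, and $f$ has order $(r,2\delta)$ on $K$. It suffices to approximate $f$ within $2^{-L-1}$, with bandwidth $2^{7L}$, on
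$$\Omega=(1-1/(2L))K.$$

**Step 2: Filters.** Put $H=L^{24}$ and $T=4L^{37}$. A *filter* is a measure with
$$\|\mu\|_*=\int e^{(T\|h\|)^{2/3}}\,d|\mu|(h)<\infty.$$
Filters form a commutative Banach algebra under convolution, of the type studied in [14]. A filter is determined by its *multiplier* $z\mapsto\int e^{\mathrm iTz(h)}d\mu(h)$, where $z$ ranges over linear functionals. Let $\mathcal F$ be the set of all $\mu f$, with norm
$$\|g\|_\Omega=\sup_x|g(x)|\,e^{-(T\operatorname{dist}(x,\Omega))^{2/3}}.$$
Subadditivity of $t^{2/3}$ gives $\|\mu g\|_\Omega\le\|\mu\|_*\|g\|_\Omega$.

Given $r+1$ filters $\mu_j$ of norm at most $1$, restrict them to $K/(4L)$ and use the order of $f$. Each discarded part has total variation at most $e^{-H}$, and the weight in $\|\cdot\|_\Omega$ is at most $e^{-H}$ outside $(1-1/(4L))K$. So there are $c_j$ with $\max|c_j|=1$ and
$$\Big\|\sum_jc_j\mu_jf\Big\|_\Omega\le2\delta+2^Le^{-H}\le2^{-H}.$$
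Consequently there **cannot** be $r+1$ pairs of filters $\mu_j,\nu_j$, all of norm at most $2^{H/3}$, with
$$\|\nu_j\mu_jf\|_\Omega\ge\tfrac12,\qquad\|\nu_j\mu_if\|_\Omega\le2^{-L-2}\quad(i\ne j). \tag{3}$$
Indeed, applying $\nu_j$ to $\sum c_i\mu_if$, with $|c_j|=1$, would give $1/4\le2^{-H/3}$.

For $x\in K$ and $k\in\mathbb Z$, the *band filter* $\varphi_{x,k}$ has multiplier $\varphi(z(x)-k)$. It is supported on the line $\mathbb Rx$ and has norm $O(1)$. For $g\in\mathcal F$,
$$g=\sum_{|k|\le\Lambda+1}\varphi_{x,k}g. \tag{4}$$
This sum has fewer than $2^{7L}$ terms, and the remaining band filters annihilate $\mathcal F$. The widened filter $\tilde\varphi_{x,k}=\varphi_{x,k-1}+\varphi_{x,k}+\varphi_{x,k+1}$ satisfies
$$\tilde\varphi_{x,k}\varphi_{x,k}=\varphi_{x,k},\qquad\tilde\varphi_{x,k}\varphi_{x,k'}=0\quad(|k-k'|\ge3). \tag{5}$$

**Step 3: Concentration and separation.** Call $g\in\mathcal F$ *$(W,\tau)$-concentrated at $z$* if $\|\varphi_{x,k}g\|_\Omega\le\tau$ whenever $x\in K$ and $|k-z(x)|>W$. Say that $g$ *splits at level $\tau$* if $\|\varphi_{x,k}g\|_\Omega$ and $\|\varphi_{x,k'}g\|_\Omega$ both exceed $\tau$ for some $x\in K$ and some $k,k'$ with $|k-k'|\ge3$.

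**Lemma 4.** *If $g$ does not split at level $\tau>0$ and $\|g\|_\Omega\ge2^{8L}\tau$, then $g$ is $(7L,\tau)$-concentrated at some $z$.*

*Proof of the Lemma:* By (4), for each $x\in K$ there is an integer $k(x)$ with $\|\varphi_{x,k(x)}g\|_\Omega>\tau$. Put $\chi_x=\sum_{|k-k(x)|\le2}\varphi_{x,k}$, so that $\|g-\chi_xg\|_\Omega\le2^{7L}\tau$. For any three points of $K$,
$$\|g-\chi_{x_1}\chi_{x_2}\chi_{x_3}g\|_\Omega=O(2^{7L}\tau)<\|g\|_\Omega.$$
The product filter is therefore nonzero, so some $z$ has $|z(x_i)-k(x_i)|\le3$ for $i=1,2,3$. Hence $|k(0)|\le3$, $|k(x)+k(-x)|\le6$, and
$$|k(tx+(1-t)x')-tk(x)-(1-t)k(x')|\le6,\qquad0\le t\le1.$$

The rest is the standard argument for approximately affine functions [15], [16]. Combining points in pairs shows that $\sum t_ik(x_i)\ge-6L-9$ for every convex combination $\sum t_ix_i=0$ of at most $2^{L+1}$ points. By Farkas' lemma, any $d+1$ of the half-spaces $\{z:z(x)\le k(x)+6L+9\}$ intersect. By Helly's theorem and compactness they have a common point $z$. Using $-x$ as well as $x$, we find $|z(x)-k(x)|\le6L+15$. Thus $|k-z(x)|>7L$ implies $|k-k(x)|\ge3$. ∎

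Say that a filter $P$ *acts on $g$ as* $\iota\in\{0,1\}$ *with error* $e$ if $\|Pg-\iota g\|_\Omega\le e$. Consider a product of $s$ filters of norm at most $A\ge2$. It acts as $1$ with error $A^se$ if every factor acts as $1$ with error $e$. It acts as $0$ with error $A^se$ if some factor acts as $0$ with error $e$.

Rejecting $2^L$ frequencies one at a time would take too many factors. The next lemma adapts the low-degree probabilistic polynomials for the OR function [17].

**Lemma 5.** *Let $W\ge1$ and $\rho\ge0$. Let $z_0$ and $z_j$ $(j\in I,\ |I|\le2^L)$ satisfy $\|z_j-z_0\|\ge\rho+3LW$. There is a filter $P$ with $\|P\|_*\le2^{300L^4}$ and the following property. If $g$ is $(W,\tau)$-concentrated at $z$, then, with error $2^{300L^4}\tau$, $P$ acts on $g$ as $1$ when $\|z-z_0\|\le\rho$, and as $0$ when $z=z_j$ for some $j\in I$.*

*Proof of the Lemma:* Choose $x_i\in K$ with $(z_i-z_0)(x_i)=\|z_i-z_0\|$. The sets
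$$I_t(j)=\{i\in I:(z_j-z_0)(x_i)\ge\rho+3(L-t)W\},\qquad0\le t\le L,$$
contain $j$ and increase with $t$. For $t<L$, let $\chi_{i,t}$ be the sum of the $\varphi_{x_i,k}$ with $|k|\le\Lambda+1$ and
$$k>z_0(x_i)+\rho+3(L-t-\tfrac12)W.$$
By (4), with error $2^{7L}\tau$, this filter acts on $g$

- as $0$ if $\|z-z_0\|\le\rho$;
- as $0$ if $z=z_j$ and $i\notin I_{t+1}(j)$;
- as $1$ if $z=z_j$ and $i\in I_t(j)$.

Take the $32L^3$ pairs $(t,J)$ supplied by Appendix A, and put
$$P=\prod_{(t,J)}\Big(1-\sum_{i\in J}\chi_{i,t}\Big).$$
Each factor has norm at most $2^{9L}$. If $\|z-z_0\|\le\rho$, every factor acts as $1$ with error $2^{8L}\tau$. If $z=z_j$, the factor whose pair isolates $j$ acts as $0$ with that error. ∎

**Step 4: The centers.** Put $\Sigma=2^{L^9}$ and $\sigma=2^{-H/4}$. Let $Z$ be the set of all $z$ at which some $g=\mu f$, with $\|g\|_\Omega=1$ and $\|\mu\|_*\le1/\sigma$, is $(7L,1/\Sigma)$-concentrated. By (4), $\|z\|\le\Lambda+1+7L$ on $Z$.

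If $Z$ contained $r+1$ points at mutual distances at least $21L^2$, Lemma 5 with $\rho=0$ would produce (3). Hence there are at most $r$ *centers* $z_j\in Z$ such that every point of $Z$ is within $21L^2$ of one of them. A function that is $(7L,\tau)$-concentrated at a point of $Z$ is then $(W_1,\tau)$-concentrated at a center, where $W_1=28L^2$.

Call a filter $\Psi$ *null* if $\|\Psi\|_*\le\Sigma$ and, for every $\tau>0$, $\|\Psi g\|_\Omega\le\Sigma\tau$ whenever $g$ is $(W_1,\tau)$-concentrated at a center.

**Lemma 6.** *If $\Psi$ is null, then $\|\Psi^Lf\|_\Omega\le\sigma\Sigma^{3L}$.*

*Proof of the Lemma:* Suppose that $g=\mu f$ and
$$\|\mu\|_*\le\Sigma^L,\qquad\tau\ge\sigma\Sigma^L,\qquad\|\Psi g\|_\Omega>\Sigma^2\tau.$$
We claim that $g$ splits at level $\tau$. Otherwise, since $\|g\|_\Omega>\Sigma\tau$, Lemma 4 shows that $g$ is $(7L,\tau)$-concentrated at some $z$. Normalizing $g$ shows that $z\in Z$. But then $\|\Psi g\|_\Omega\le\Sigma\tau$, a contradiction.

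Suppose now that the lemma fails. We grow a binary tree, in the manner of Littlestone's mistake trees [18]. A node at depth $s$ is a product $\mu$ of $s$ band filters with
$$\|\mu\Psi^{L-s}f\|_\Omega>\sigma\Sigma^{3L-2s}.$$
The root is the identity. For $s<L$, the claim applies to $g=\mu\Psi^{L-s-1}f$ with $\tau=\sigma\Sigma^{3L-2s-2}$. It supplies two children $\varphi_{x,k}\mu$ and $\varphi_{x,k'}\mu$ with $|k-k'|\ge3$.

There are $2^L\ge r+1$ leaves $\mu_j$. Rescale them so that $\|\mu_jf\|_\Omega=1$; then $\|\mu_j\|_*\le1/\sigma$. Let $\nu_j$ be the product of the widened filters along the path to $\mu_j$, so that $\|\nu_j\|_*=2^{O(L)}$. By (5), $\nu_j\mu_j=\mu_j$ and $\nu_j\mu_i=0$ for $i\ne j$. This is the impossible configuration (3). ∎

**Step 5: Decomposition.** Put $R=3LW_1=84L^3$. For each center $z_j$ and $0\le t<L$, let $P_{j,t}$ be the filter of Lemma 5 with $W=W_1$, $z_0=z_j$ and $\rho=tR$, rejecting the centers farther than $(t+1)R$ from $z_j$.

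Put $W_2=85L^4$, and suppose that $|k-z_j(x)|>W_2$. Then $\tilde\varphi_{x,k}P_{j,t}$ is null: the second factor rejects the distant centers, and the first rejects all the others. Lemma 6 and (5) give
$$\|\varphi_{x,k}P_{j,t}^Lf\|_\Omega=\|\varphi_{x,k}(\tilde\varphi_{x,k}P_{j,t})^Lf\|_\Omega=O(\sigma\Sigma^{3L}). \tag{6}$$

Next apply Appendix A to the sets $I_t(j)=\{i:\|z_i-z_j\|\le tR\}$, and put
$$\Psi=\prod_{(t,J)}\Big(1-\sum_{i\in J}P_{i,t}^L\Big).$$
If there are no centers, $\Psi=1$. Each factor has norm $2^{O(L^5)}$, so $\|\Psi\|_*\le2^{O(L^8)}$. On a function that is $(W_1,\tau)$-concentrated at $z_j$, the factor whose pair isolates $j$ acts as $0$ with error $2^{O(L^5)}\tau$. Hence $\Psi$ is null.

Telescoping the product gives
$$1-\Psi^L=\sum_{j,t}\nu_{j,t}P_{j,t}^L,\qquad\sum_{j,t}\|\nu_{j,t}\|_*\le2^{O(L^9)}.$$
Put $g_j=\sum_t\nu_{j,t}P_{j,t}^Lf$ and $\tau_*=2^{-H/5}$. By (6), $g_j$ is $(W_2,\tau_*)$-concentrated at $z_j$. By Lemma 6 and the norm bounds,
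$$\Big\|f-\sum_jg_j\Big\|_\Omega\le\tau_*,\qquad\sup_{\mathbb R^d}|g_j|\le2^{L^{10}}. \tag{7}$$

**Step 6: Small balls.** Put $p=L^{22}$ and $q=L^{20}$. Let $x_0+\rho K\subset\Omega$ with $\rho\le1/q$. We show that on $\rho K$ the function $h\mapsto f(x_0+h)$ is within $2^{-p/2}$ of a trigonometric sum of mass $2^{O(L^{45})}$ and bandwidth on $K$ at most $2^{7L}$.

Put $F_j(h)=e^{-\mathrm iTz_j(h)}g_j(x_0+h)$. Fix $x\in K$ and write $g_j=g'+g''$, where $g'$ collects the terms of (4) with $|k-z_j(x)|\le W_2$. Let $\partial$ denote $\partial_x-\mathrm iTz_j(x)$. Bernstein's inequality on lines parallel to $x$ gives
$$|\partial^pg'|\le2^{2L^{10}}(2TW_2)^p.$$
On $\mathcal F$ the operator $\partial$ agrees with the filter whose multiplier is
$$\mathrm iT\,(z(x)-z_j(x))\sum_{|k|\le\Lambda+1}\varphi(z(x)-k),$$
and this filter has norm at most $2^{15L}$. So $|\partial^pg''|\le2^{15Lp+7L}\tau_*\le1$ on $\Omega$. It follows that on $\rho K$ the Taylor polynomial of $F_j$ at $0$ of degree $p-1$ has error at most
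$$2^{2L^{10}+1}\big(2eTW_2/(pq)\big)^p\le2^{2L^{10}+1-p},$$
since $TW_2/(pq)=340/L$.

The spectrum of $F_j$ lies in the ball of radius $2^{7L}$. By (7) and Bernstein's inequality, the Taylor coefficients in Auerbach coordinates $h_i$ have absolute sum at most $2^{9Lp}$. Replace each $h_i$ by $\sin(\beta h_i)/\beta$, where $\beta=2^{-6Lp}$. This changes the polynomial by at most $p2^{-3Lp}$ on $K$, and turns it into a trigonometric sum of mass $2^{O(Lp^2)}$ and bandwidth at most $1$. Multiply by $e^{\mathrm iTz_j(h)}$, sum over $j$, and use (7).

**Step 7: From small balls to $\Omega$.** We use maximal-volume cross approximation [19], [20]. Put $\Omega_j=(j/q)\Omega$ and $\eta=2^{-4Lq}$, and fix $1\le j<q$. Among all $0\le k\le r+1$ and all points $\xi_1,\dots,\xi_k\in\Omega_j$ and $\zeta_1,\dots,\zeta_k\in\Omega_{q-j}$, maximize
$$\eta^{-k}|\det A|,\qquad A=[f(\xi_a+\zeta_b)]_{a,b},$$
where the empty determinant is $1$.

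Comparison with the minors of $A$ shows that the entries of $A^{-1}$ are at most $1/\eta$ in modulus. If $k=r+1$, the order of $f$ would give $1\le2\delta(r+1)/\eta$, which is false. So $k\le r$.

For $\xi\in\Omega_j$ define the row vector $c(\xi)=[f(\xi+\zeta_b)]_b\,A^{-1}$. Cramer's rule and the Schur complement formula, together with maximality, give
$$|c_a(\xi)|\le1,\qquad\Big|f(\xi+\zeta)-\sum_ac_a(\xi)f(\xi_a+\zeta)\Big|\le\eta\quad(\zeta\in\Omega_{q-j}). \tag{8}$$

Mark these objects with a superscript $j$, and for $j=0$ use the single point $\xi^0_1=0$. For $x\in\Omega$ put $h=x/q$, and define matrices $C_j$ and a column $C_q$ by
$$C_j(h)=[c_b^j(\xi_a^{j-1}+h)]_{a,b}\quad(1\le j<q),\qquad C_q(h)=[f(\xi_a^{q-1}+h)]_a.$$
Applying (8) successively with $\zeta=(q-j)h$ yields
$$|f(x)-C_1(h)\cdots C_q(h)|\le qr^q\eta.$$

Every entry of every $C_j$ is bounded by $1$. Each is also a combination, with absolute coefficient sum at most $r/\eta$, of functions $f(x_0+h)$ with $x_0\in\Omega_{q-1}$. Since $x_0+\Omega_1\subset\Omega$, Step 6 approximates each entry within $r2^{-p/2}/\eta\le\eta$ by a trigonometric sum of mass $2^{O(L^{45})}$.

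After these substitutions the total error is at most $2q(2r)^q\eta\le2^{-L-1}$. The product has mass $2^{O(qL^{45})}\le2^{L^{66}}$. As a function of $x=qh$ it has bandwidth at most $2^{7L}$. This proves Theorem 3, and with it Theorems 2 and 1. ∎

**Comment on activations.** Condition 1 of Theorem 1 is unchanged if only the activation $\exp$, an example considered in [1], is allowed. To see this, replace each cosine in Condition 2 by a Taylor polynomial of quasi-polynomial degree, and then replace its variable $t$ by $(e^{\beta t}-1)/\beta$ with $\beta$ small. Piecewise linear interpolation gives the same conclusion for ReLU units with biases.

**Comment on lower bounds.** Condition 4 can fail for a very simple system. Take $m=1$, $n=2$, and let $Gx=|\int_0^1x_1x_2\,dt|$, a correlator followed by a rectifier.

For even $k$, divide $[0,1]$ into $2k$ equal intervals, each carrying a triangular pulse of height $1/(8k)$. On the $i$th pair of intervals, give $x_1$ the pulse coefficients $\xi_i$ and $x_2$ the pulse coefficients $\zeta_i$. These are independent and uniform on $\{\pm(1,0),\pm(0,1)\}$ and $\{\pm1\}^2$, respectively. Extended by zero, $x$ lies in $B$. The $b_i=\xi_i\cdot\zeta_i$ are independent fair signs, and $Gx=|\sum b_i|/(384k^3)$.

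Let $\pi,\pi'$ be the laws of $x$ given $\prod b_i=1$ and $\prod b_i=-1$. Bessel's inequality on each pair gives $\Delta(\pi,\pi')\le2^{1-k/2}$, as in the inner-product bound of [21]. On the other hand,
$$\Big|\mathbb E\Big[\big|{\textstyle\sum}b_i\big|{\textstyle\prod}b_i\Big]\Big|=2^{2-k}\binom{k-2}{k/2-1}\ge\frac1k.$$
By Theorem 2, accuracy $ck^{-4}$ on $2B$ requires at least $\exp(ck^{1/66})$ neurons for large $k$, whatever the activations and coefficients.

## IV. Conclusion

For Lipschitz maps on compact symmetric convex input sets, we have shown that arbitrary activations and coefficients give at most a quasi-polynomial advantage over cosine networks of controlled mass, provided the input set is slightly reduced. For weights that decay at least like a power, this characterizes the Lipschitz systems that have networks of quasi-polynomial size on every set $aB$. Appendix B shows that the approximate rank of the Hankel kernel cannot take the place of the mass in such results.

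The exponent $66$ has not been optimized. We do not know whether the reduction of the input set in Theorem 2 can be avoided. We have not characterized polynomial size, and we give no efficient algorithm for finding the networks.

## Appendix A

### An Isolation Lemma

The following is a variant of the isolation argument of Valiant and Vazirani [22].

**Lemma.** *Let $|I|\le2^L$, and for each $j\in I$ let $\emptyset\ne I_0(j)\subset\dots\subset I_L(j)\subset I$. Say that a pair $(t,J)$, with $0\le t<L$ and $J\subset I$, isolates $j$ if $J\cap I_{t+1}(j)$ has exactly one element and that element lies in $I_t(j)$. Then there is a list of $32L^3$ pairs such that every $j$ is isolated by one of them.*

*Proof:* Choose $t\in\{0,\dots,L-1\}$ and $s\in\{1,\dots,L+1\}$ uniformly at random. Put each element of $I$ in $J$ independently with probability $2^{-s}$.

For a given $j$, some $t$ has $|I_{t+1}(j)|\le2|I_t(j)|$, and then some $s$ has $1/4<2^{-s}|I_{t+1}(j)|\le1/2$. For these values the probability of isolation is at least
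$$2^{-s}|I_t(j)|\,\big(1-2^{-s}|I_{t+1}(j)|\big)\ge1/16.$$
So a random pair isolates $j$ with probability at least $1/(32L^2)$. With $32L^3$ independent pairs, the probability that some $j$ is never isolated is at most $2^Le^{-L}<1$. ∎

## Appendix B

### Approximate Hankel Rank Does Not Determine Size

Theorem 3 assumes that translates are dependent to very high accuracy. Here we show that low rank at the accuracy of the desired approximation does not give small networks.

Let $K$ be the Euclidean unit ball of $\mathbb R^d$, with $d$ large. For a small constant $c_0\le1/8$, random choice gives a set $\mathcal C$ of $\lfloor e^{c_0d}\rfloor$ unit vectors whose pairwise inner products are at most $1/32$ in modulus. For signs $s_a$, put
$$f(x)=\sum_{a\in\mathcal C}s_a\exp(-d\|2x-a\|^2).$$
On $K$ this function is bounded by $2$ and is $O(d)$-Lipschitz, and $f(a/2)=s_a+o(1)$.

For $\xi\in K/2$, let $\mathcal C(\xi)=\{a:\langle2\xi,a\rangle\ge1/4\}$. Its size $k$ satisfies $k/4\le(k+k^2/32)^{1/2}$, so $k\le32$. For $\xi,\zeta\in K/2$, the terms of $f(\xi+\zeta)$ with $a\notin\mathcal C(\xi)\cup\mathcal C(\zeta)$ contribute at most $e^{-d/8}$.

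The Gaussian kernel is positive definite, so each term equals $s_a\langle\Phi(a-2\xi),\Phi(2\zeta)\rangle$ for a map $\Phi$ into the unit sphere of a Hilbert space. The same holds with $\xi$ and $\zeta$ exchanged. Each of the sums over $\mathcal C(\xi)$, over $\mathcal C(\zeta)$, and over their intersection is therefore an inner product of a bounded function of $\xi$ with a bounded function of $\zeta$. (For the intersection, tensor with orthonormal vectors indexed by $a$.) The Johnson–Lindenstrauss lemma [23], applied on a net, now shows that $f(\xi+\zeta)$ is uniformly within $\epsilon$ of a kernel of rank $O(\epsilon^{-2}d\log(d/\epsilon))$, for $e^{-d/9}\le\epsilon<1$.

However, Hoeffding's inequality and a net of size $e^{O(d^2)}$ provide signs with
$$\Big|\frac1{|\mathcal C|}\sum_as_ae^{\mathrm iy(a/2)}\Big|\le e^{-c_0d/3}\qquad\text{whenever }\|y\|\le e^d.$$
A cosine network within $3/4$ of $f$ on $K/2$ must then have mass or bandwidth exponential in $d$. By Theorem 2, applied to $f/(Cd)$, every network within $1/2$ of $f$ on $K$ has size at least $\exp(cd^{1/66})$.
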